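\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.54cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{model}{Model}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\xs}{x_\star}
\newcommand{\Xs}{X_\star}
\newcommand{\inl}{\mathcal{I}^{\rm in}}
\newcommand{\out}{\mathcal{I}^{\rm out}}
\newcommand{\event}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator*{\argmin}{argmin}

\title{Quadratic equations with outliers:\\
A short proof of recovery by the prox-linear method}
\author{Claude}
\date{Autonomous unpublished manuscript}

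\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Duchi and Ruan's theorem that the prox-linear method,
started from a spectral estimate, recovers a signal in $\R^n$ at a quadratic
rate from $O(n)$ Gaussian phaseless measurements, a constant fraction of which
are corrupted. A single growth inequality controls both the initial radius and
all later iterates, and a single empirical distribution function gives the
spectral gap. For adversarial outliers, we show that the original bound on the
initial error omits a necessary term. We correct it, and we prove that the
claimed convergence rate still holds up to the claimed corruption level of one
quarter.
\end{abstract}

\section{Introduction}

The problem is to find a nonzero $\xs\in\R^n$, up to sign, from $m$ equations
$b_i=\ip{a_i}{\xs}^2$, of which an unknown fraction $p$ are wrong. Duchi and
Ruan~\cite{DR} propose to minimize
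\[
  f(x)=\frac1m\sum_{i=1}^m\big|\ip{a_i}{x}^2-b_i\big|
\]
through its convex models
$f_x(y)=\frac1m\sum_i|\ip{a_i}{x}^2+2\ip{a_i}{x}\ip{a_i}{y-x}-b_i|$.
If $A$ has rows $a_i^T$, their prox-linear iteration is
\begin{equation}\label{eqn:prox}
  x_{k+1}=\argmin_y\Big\{f_{x_k}(y)+\frac L2\norm{y-x_k}^2\Big\},
  \qquad L=\frac2m\norm{A}^2 .
\end{equation}
To start it, they form
\[
  S=\{i: b_i\le\med(b)\},\qquad X=\frac1m\sum_{i\in S}a_ia_i^T,
\]
take a unit eigenvector $d$ for the smallest eigenvalue of $X$, and choose
\begin{equation}\label{eqn:radius}
  x_0\in\argmin\{f(x): x=rd,\ r\ge0\}.
\end{equation}

Their main result~\cite[Theorem 3]{DR} concerns standard Gaussian $a_i$, with
either independent outliers and $p<1/\pi$, or adversarial outliers and $p<1/4$.
Writing $\Xs=\{\pm\xs\}$, it asserts that with probability at least
$1-4e^{-mt}-e^{-c_0(1-2p)^2m}$,
\begin{equation}\label{eqn:claim}
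  \dist(x_0,\Xs)\le\frac{C}{(1-2p)^2}\sqrt{\frac nm+t}\;\norm{\xs}
  \quad\text{and}\quad
  \dist(x_k,\Xs)\le2^{-2^k}\norm{\xs}\ \text{ for all }k.
\end{equation}
Here $m\ge Cn$ is understood; that hypothesis appears in the text preceding
their statement.

One part of this assertion is false. For adversarial outliers, the first bound
needs an additional term of order $p$ (Example~\ref{ex:bias}). The term is
present in~\cite[Appendix B.3]{DR} but missing from the numerator in their
Proposition 6. With it restored, their argument gives the second bound
in~\eqref{eqn:claim} only when the adversarial fraction is small. Our
Theorem~\ref{thm:main} makes this one correction and proves everything else
in~\eqref{eqn:claim}, for the same algorithm and the full ranges of $p$.

\subsection{Related work and approaches to the proof}

The plan of combining sharp growth, an accurate convex model and a spectral
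start is that of Duchi and Ruan. Quadratic convergence under sharp growth goes
back to Burke and Ferris~\cite{BF}, and our treatment of one step in
Section~\ref{sec:composite} is the usual one
(\cite[Theorem 1]{DR}, \cite[Theorem 3.4]{CDDD}). Eldar and
Mendelson~\cite{EM} establish growth of the noiseless objective. Charisopoulos
et al.~\cite{CCDDDD,CDDD} allow outliers by comparing inlying and outlying sums
with Bernstein's inequality and a net, and we follow them in
Proposition~\ref{prop:stability}.

Most of the original proof is spent on the initialization. Selecting the small
measurements is an idea of Chen, Fannjiang and Liu~\cite{CFL} and of Wang,
Giannakis and Eldar~\cite{WGE}. Conditioning on the coordinate along the signal,
which we also do, appears in~\cite{CFL,DR}. The analysis of blind deconvolution
in~\cite{CDDD} retains the strategy of~\cite{DR}, with separate estimates for
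direction and radius. Li, Ruan and Zhang~\cite{LRZ} recently studied the same
initializer under dense noise, using of order $n\log n$ samples. We know of no
earlier proof of the rate in~\eqref{eqn:claim} for adversarial fractions near
$1/4$.

\subsection{Contributions and outline}

We shorten the proof in two places. First, the radius needs no analysis of its
own. Step~\eqref{eqn:radius} decreases $f$, so the growth inequality used for
the iterates also bounds the error of $x_0$ (Section~\ref{sec:composite}). One
line thus replaces Proposition 5 of~\cite{DR}, with its auxiliary objective,
subgradient calculation and concentration estimates. Second, we evaluate the
spectral gap directly at the random median, using the distribution function of
$|\ip{a_i}{\xs}|$ (Section~\ref{sec:init}). This removes the auxiliary quantile
and the lemmas on sample quantiles and conditioned averages. A comparison of two
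Rayleigh quotients, a standard device, then locates $d$.

Section~\ref{sec:composite} and Appendix~\ref{app:main} suffice for independent
outliers and for small adversarial fractions, which is all that the original
argument covers. Appendices~\ref{app:adv} and~\ref{app:tech} serve only to supply
the missing case of adversarial fractions up to $1/4$. They involve numerical
constants, all of which can be checked by hand. We do not revisit the separate
noiseless result of~\cite{DR} for non-Gaussian and complex designs.

\paragraph{Notation}
Norms are Euclidean or operator norms. The algorithm commutes with the scaling
$(\xs,b)\mapsto(\alpha\xs,\alpha^2b)$, so we assume $\norm{\xs}=1$ except in the
statement of Theorem~\ref{thm:main}. We choose its sign so that
$c=\ip{d}{\xs}\ge0$ and put $s=\sqrt{1-c^2}$; thus
$\norm{d-\xs}\norm{d+\xs}=2s$. We write $\eps=\sqrt{n/m+t}$. The letters $c_0,C$
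denote positive numerical constants that may change between occurrences. The
standard normal density is $\phi$, and $P(\omega)=\int_{-\omega}^\omega\phi$. The
median may be any number between the order statistics
$b_{(\lfloor m/2\rfloor)}$ and $b_{(\lfloor m/2\rfloor+1)}$ chosen as a function
of $b$.

\section{Composite optimization and convergence analysis}
\label{sec:composite}

The deterministic part of the proof uses one property of $f$.

\begin{condition}\label{cond:stability}
For some $\lambda>0$ and all $x\in\R^n$,
$f(x)-f(\xs)\ge\lambda\norm{x-\xs}\norm{x+\xs}$.
\end{condition}

\begin{theorem}\label{thm:det}
Let Condition~\ref{cond:stability} hold and put $\kappa=L/\lambda$. For any unit
vector $d$, the points defined by~\eqref{eqn:prox} and~\eqref{eqn:radius} satisfy
\[
  \dist(x_0,\Xs)\le\kappa s
  \quad\text{and}\quad
  \dist(x_k,\Xs)\le(\kappa^2s)^{2^k}\ \text{ for all }k\ge0 .
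\]
\end{theorem}

It will therefore be enough to bound $\kappa$ and the sine $s$ of the initial
angle.

\subsection{Proof of Theorem~\ref{thm:det}}

The triangle and Cauchy--Schwarz inequalities give
\[
  f(x)-f(\xs)\le\frac L2\norm{x-\xs}\norm{x+\xs},
  \qquad
  |f(y)-f_x(y)|\le\frac L2\norm{y-x}^2 .
\]
In particular $\kappa\ge1$. Let $\delta_k=\dist(x_k,\Xs)$. One of the norms
$\norm{x_k\pm\xs}$ is at least $1$, so $\lambda\delta_k\le f(x_k)-f(\xs)$.
Since $d$ is feasible in~\eqref{eqn:radius},
\[
  \lambda\delta_0\le f(d)-f(\xs)\le Ls .
\]
Since the point $y\in\Xs$ nearest to $x_k$ is feasible in~\eqref{eqn:prox},
\[
  f(x_{k+1})\le f_{x_k}(x_{k+1})+\frac L2\norm{x_{k+1}-x_k}^2
  \le f_{x_k}(y)+\frac L2\delta_k^2\le f(\xs)+L\delta_k^2 .
\]
Hence $\kappa\delta_0\le\kappa^2s$ and
$\kappa\delta_{k+1}\le(\kappa\delta_k)^2$. \qed

\section{Phase retrieval with outliers}

From now on the $a_i$ are independent $N(0,I_n)$ vectors. A set $\out$ of $pm$
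indices is chosen independently of $A$; we condition on it throughout and call
its complement $\inl$. We observe $b_i=\ip{a_i}{\xs}^2$ for $i\in\inl$ and
arbitrary real values $b_i=\xi_i$ for $i\in\out$. The two models
of~\cite{DR} are as follows.

\begin{model}[Independent outliers]\label{mod:ind}
The vector $\xi$ is independent of $A$.
\end{model}
\begin{model}[Adversarial outliers]\label{mod:adv}
The vector $\xi$ is independent of $(a_i)_{i\in\inl}$.
\end{model}

\noindent
Set $M=0$ under Model~\ref{mod:ind} and $M=1$ under Model~\ref{mod:adv}.

\subsection{Stability}

An outlier can cancel no more growth than an inlier with the same measurement
vector would provide. This gives the following bound, proved in
Appendix~\ref{app:stability}.

\begin{proposition}\label{prop:stability}
Let $p\le1/3$ and $m\ge Cn$. With probability at least $1-e^{-c_0m}$,
Condition~\ref{cond:stability} holds with $\lambda=1/5$, and $L\le3$.
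\end{proposition}

\subsection{Initialization}\label{sec:init}

The selection rule sees an inlier only through $\ip{a_i}{\xs}$. It shrinks that
coordinate and leaves the others Gaussian, which makes $\xs$ nearly the bottom
eigenvector of $X$. The proof is in Appendix~\ref{app:direction}.

\begin{proposition}\label{prop:direction}
Let $p\le1/3$, $m\ge Cn$ and $0\le t\le1$. Under either model,
$s\le C(\eps+Mp)$ with probability at least $1-3e^{-mt}-e^{-c_0m}$.
\end{proposition}

The term $Mp$ cannot be removed.

\begin{example}[Bias of the initializer]\label{ex:bias}
Take $n=2$, $\xs=e_1$ and a fixed rational $p\in(0,1/4)$, and let $m\to\infty$.
Set $\xi_i=0$ if $a_{i1}a_{i2}>0$ and $\xi_i=4$ otherwise, as
Model~\ref{mod:adv} permits. Appendix~\ref{app:direction} shows that, with
probability tending to one, $0\le\med(b)<4$ and the inliers contribute $o(1)$ to
the entry $X_{21}$. Thus $X_{21}\to p\,\E(a_{i1}a_{i2})_+=p/\pi$ in probability.
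On the other hand,
\[
  X_{21}=e_2^T\big(X-\lambda_{\min}(X)I\big)(e_1-cd)\le\norm{X}s\le(1+o(1))s .
\]
As $x_0$ is a multiple of $d$, we get $\dist(x_0,\Xs)\ge s\ge p/\pi-o(1)$. This
contradicts the first bound in~\eqref{eqn:claim} with $t=m^{-1/2}$.
\end{example}

When $p$ is below a small numerical constant, Theorem~\ref{thm:det} absorbs this
bias. For larger $p$ we use the next result, proved in Appendix~\ref{app:adv}.

\begin{proposition}\label{prop:quarter}
Let Model~\ref{mod:adv} hold with $p\le1/4$ and $m\ge Cn$. With probability at
least $1-e^{-c_0m}$, $\dist(x_k,\Xs)\le2^{-2^k}$ for all $k\ge0$.
\end{proposition}

\subsection{Summary and recovery guarantee}

\begin{theorem}\label{thm:main}
There are numerical constants $c_0>0$ and $C<\infty$ with the following property.
Let $m\ge Cn$ and $t\ge0$. Assume Model~\ref{mod:ind} with $p\le1/3$, or
Model~\ref{mod:adv} with $p\le1/4$. Then, with probability at least
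$1-3e^{-mt}-e^{-c_0m}$,
\[
  \dist(x_0,\Xs)\le C\Big(\sqrt{\frac nm+t}+Mp\Big)\norm{\xs}
  \quad\text{and}\quad
  \dist(x_k,\Xs)\le2^{-2^k}\norm{\xs}\ \text{ for all }k\ge0 .
\]
\end{theorem}

\begin{proof}
We may assume that $t$ is at most a small constant $t_0$: for larger $t$, use the
result at $t_0$ and absorb $3e^{-mt_0}$ into $e^{-c_0m}$.
Propositions~\ref{prop:stability} and~\ref{prop:direction} give $\kappa\le15$ and
$s\le C(\eps+Mp)$, so Theorem~\ref{thm:det} gives the first bound. It also gives
the second whenever $\kappa^2s\le1/2$. For small $t_0$ and large $m/n$, this
covers Model~\ref{mod:ind}, as well as Model~\ref{mod:adv} with small $p$.
Proposition~\ref{prop:quarter} covers the rest.
\end{proof}

\appendix

\section{Proofs for stability and initialization}\label{app:main}

We use three textbook inequalities.
\begin{enumerate}
\item[(i)] \emph{Gaussian singular values}~\cite[Corollary 5.35]{V}. If $Z$ is a
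$k\times n$ standard Gaussian matrix, then with probability at least
$1-2e^{-x^2/2}$ we have $|\norm{Zu}-\sqrt k|\le\sqrt n+x$ for all unit $u$.
Take $x=2\eps\sqrt m$. For $k\le m$, $\eps\le2$ and independent standard Gaussian
vectors $z_i$ of dimension at most $n$, it follows that each of the bounds
\begin{equation}\label{eqn:gauss}
  \Big\|\frac1m\sum_{i=1}^k(z_iz_i^T-I)\Big\|\le C\eps,
  \qquad \frac{\norm{z_1}}{\sqrt m}\le C\eps
\end{equation}
fails with probability at most $e^{-mt}$.
\item[(ii)] \emph{Bernstein's inequality}~\cite[Proposition 5.16]{V}. For
$0<\eta\le1$, a sum of at most $m$ independent centered variables of
sub-exponential norm $O(1)$ exceeds $m\eta$ in absolute value with probability at
most $2e^{-c_0m\eta^2}$.
\item[(iii)] \emph{The Dvoretzky--Kiefer--Wolfowitz inequality}~\cite{Ma}. The
empirical distribution function of $k$ i.i.d.\ variables is uniformly within
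$\eta$ of the true one, except with probability $2e^{-2k\eta^2}$.
\end{enumerate}

Below, $\eta$ is a sufficiently small numerical constant. Constants hidden in
$O(\cdot)$ do not depend on $\eta$, while those in ``$m\ge Cn$'' and
``$e^{-c_0m}$'' may. In particular $n/m\le\eta^2$.

\begin{lemma}\label{lem:uniform}
Fix $\mathcal I\subset\{1,\dots,m\}$ and $\beta\in[0,1]$, and let $m\ge Cn$. With
probability at least $1-e^{-c_0m}$,
\[
  \Big|\frac1m\sum_{i\in\mathcal I}\big(|Q(a_i)-\beta|-\E|Q(a)-\beta|\big)\Big|
  \le\eta
\]
for all $Q(a)=\ip{a}{u_1}\ip{a}{v_1}+\ip{a}{u_2}\ip{a}{v_2}$ with $u_j,v_j$ in
the unit ball.
\end{lemma}

\begin{proof}
By (i), $\norm{A}^2\le9m$ except with probability $2e^{-m/2}$. Cauchy--Schwarz
then makes the left side $O(1)$-Lipschitz in each of the four vectors. It
therefore suffices to bound it by $\eta/2$ on a net of $O(1/\eta)^{4n}$
quadruples, which follows from (ii) and a union bound.
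\end{proof}

Let $\event$ be the event that the lemma's conclusion holds for
$\mathcal I\in\{\inl,\out\}$ and $\beta\in\{0,1/5\}$. Taking $Q(a)=\ip{a}{u}^2$
shows that on $\event$,
\begin{equation}\label{eqn:cov}
  \frac1m\sum_{i\in\out}a_ia_i^T=pI+O(\eta),\qquad L=2+O(\eta).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:stability}}\label{app:stability}

Let $g,z$ be independent standard normals. For unit $u,v$, polarization shows
that $\ip{a}{u}\ip{a}{v}$ has the law of $\theta g^2-(1-\theta)z^2$ for some
$\theta\in[0,1]$. Exchanging $g$ and $z$ and using the triangle inequality gives,
as in~\cite{DR},
\begin{equation}\label{eqn:twopi}
  \E|\ip{a}{u}\ip{a}{v}|\ge\tfrac12\E|g^2-z^2|=\E|gz|=2/\pi .
\end{equation}
On $\event$, then, for all $u,v\in\R^n$,
\[
  \frac1m\Big(\sum_{i\in\inl}-\sum_{i\in\out}\Big)|\ip{a_i}{u}\ip{a_i}{v}|
  \ge\Big(\frac2\pi(1-2p)-2\eta\Big)\norm u\norm v\ge\frac15\norm u\norm v .
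\]
For $u=x-\xs$ and $v=x+\xs$, the triangle inequality bounds the left side by
$f(x)-f(\xs)$. The bound on $L$ is in~\eqref{eqn:cov}. \qed

\medskip
The case $u=v=d$ shows that $\varrho\mapsto\frac1m\sum_i|\varrho\ip{a_i}{d}^2-b_i|$
is strictly decreasing for $\varrho\le0$. Minimizing over all real values of
$\varrho=r^2$ in~\eqref{eqn:radius} would therefore give the same $x_0$.

\subsection{Proof of Proposition~\ref{prop:direction}}\label{app:direction}

Write $a_i=g_i\xs+z_i$ with $z_i\perp\xs$. At most $m/3$ entries of $b$ are
negative, so $\med(b)=\omega^2$ for some $\omega\ge0$. Put
\[
  J=S\cap\inl=\{i\in\inl:|g_i|\le\omega\},\qquad
  \sigma=\frac{|J|}{m},\qquad
  \gamma=\frac1m\sum_{i\in J}(1-g_i^2).
\]
The inlying $b_i$ are almost surely distinct, so
$\frac12-p-\frac1m\le\sigma\le\frac12+\frac1m$. Apply (iii) to
$(|g_i|)_{i\in\inl}$. It gives $\sigma=(1-p)P(\omega)+O(\eta)$, so $P(\omega)$
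is within $O(\eta)$ of $[\frac14,\frac34]$, and $0.3\le\omega\le1.2$.
Integrating by parts against the same distribution function, and using
$(x\phi(x))'=(1-x^2)\phi(x)$, we get
\begin{equation}\label{eqn:gap}
  \gamma=2(1-p)\,\omega\phi(\omega)+O(\eta)\ge1/7 .
\end{equation}

Now condition on $\xi$ and $(g_i)_{i\in\inl}$. This fixes $S$, while the $z_i$
for $i\in\inl$ remain independent standard Gaussian vectors in $\xs^\perp$. The
vector $\frac1m\sum_{J}g_iz_i$ is a standard Gaussian vector multiplied by
$\sqrt{(\sigma-\gamma)/m}\le1/\sqrt m$. Applying~\eqref{eqn:gauss} to it and to
$\frac1m\sum_Jz_iz_i^T$ gives
\begin{equation}\label{eqn:X}
  X=\sigma I-\gamma\,\xs\xs^T+W+O(\eps),
  \qquad W=\frac1m\sum_{i\in S\cap\out}a_ia_i^T .
\end{equation}
A third use of~\eqref{eqn:gauss} controls $W$. Under Model~\ref{mod:ind}, the
conditioning does not affect the outlying $a_i$, so $W$ is within $O(\eps)$ of a
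multiple of $I$. Under Model~\ref{mod:adv}, we have unconditionally
$0\preceq W\preceq\frac1m\sum_{\out}a_ia_i^T\preceq(p+O(\eps))I$.

In both cases $X$ is a multiple of $I$ plus $-\gamma\xs\xs^T+E$, where
$\norm E=O(\eps+Mp)$. The inequality $d^TXd\le\xs^TX\xs$ now reads
\begin{equation}\label{eqn:rayleigh}
  \gamma s^2\le(\xs-d)^TE(\xs+d)\le2s\norm E,
\end{equation}
so $s\le14\norm E$. \qed

\section{Proof of Proposition~\ref{prop:quarter}}\label{app:adv}

Relabel a fixed set of inliers as outliers so that $|\out|=\lfloor m/4\rfloor$.
This preserves the data and Model~\ref{mod:adv}, and now $p=1/4+O(\eta)$. We work
on $\event$ and on the event of Appendix~\ref{app:direction} with $t=\eta^2$.
Together they have probability at least $1-e^{-c_0m}$, and $\eps=O(\eta)$.

\subsection{The direction: $s\le0.28$}

Let $Y$ be a product of two independent standard normals. In polar coordinates,
$Y$ has the law of $R\cos\theta$, with $R$ standard exponential and $\theta$
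independent and uniform on $[0,\pi]$. For $0<x\le1$ and $0\le\beta\le1$ we have
$e^{-\beta/x}\le e^{-\beta}x^\beta\le e^{-\beta}(1-\beta+\beta x)$. Hence
\[
  \E(Y-\beta)_+=\frac1\pi\int_0^{\pi/2}\cos\theta\,e^{-\beta/\cos\theta}\,d\theta
  \le\frac{e^{-\beta}}{\pi}\Big(1-\beta+\frac{\pi\beta}4\Big),
\]
so $\E Y_+=1/\pi$ and $\E(Y-\frac15)_+<\frac14$. Since $2x_+=|x|+x$,
Lemma~\ref{lem:uniform} and~\eqref{eqn:cov} give, for all orthonormal $u,v$ and
$\beta\in\{0,\frac15\}$,
\begin{equation}\label{eqn:plus}
  \frac1m\sum_{i\in\out}\big(\ip{a_i}{u}\ip{a_i}{v}-\beta\big)_+
  =\tfrac14\E(Y-\beta)_++O(\eta).
\end{equation}

Now $P(\omega)$ is within $O(\eta)$ of $[\frac13,\frac23]$, so
$0.43\le\omega\le1$, and $\gamma>0.23$ by~\eqref{eqn:gap}. The vectors $\xs\pm d$
are orthogonal. The first inequality in~\eqref{eqn:rayleigh}, with
$E=W+O(\eta)$, and~\eqref{eqn:plus} therefore give
$\gamma s\le\frac1{2\pi}+O(\eta)$. Thus $s<0.7$.

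To improve this we use the eigenvector equation, as in the $\sin2\theta$ theorem
of Davis and Kahan~\cite{DK}. Assume $s>0$, write $\xs=cd+sw$ with $w\perp d$,
and put $Y_i=-\ip{a_i}{d}\ip{a_i}{w}$. From $w^TXd=0$, \eqref{eqn:X}
and~\eqref{eqn:cov},
\[
  \gamma sc=w^TWd+O(\eta)=\frac1m\sum_{i\in\out\setminus S}Y_i+O(\eta).
\]
Because $|S|\ge\lfloor m/2\rfloor$, the last sum has at most
$(\sigma-\frac14+O(\eta))m$ terms. Bound each by $\beta+(Y_i-\beta)_+$,
use~\eqref{eqn:plus}, and substitute the values of $\sigma$ and $\gamma$:
\[
  6\,\omega\phi(\omega)\,sc\le\min\{1/\pi,\ 0.6P(\omega)+0.05\}+O(\eta).
\]
If $0.28\le s<0.7$, then $sc\ge0.28\cdot0.96$, and the left side is at least
$1.61\,\omega\phi(\omega)$. On $[0.6,1]$ this exceeds $0.321>1/\pi$. On
$[0.43,0.6]$, the function $H=1.61\,\omega\phi-0.6P-0.05$ has derivative
$(0.41-1.61\omega^2)\phi$, so its minimum is at an endpoint. The values
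\[
  0.43\,\phi(0.43)>0.1563,\quad P(0.43)<0.3329,\quad
  0.6\,\phi(0.6)>0.1999,\quad P(0.6)<0.4515
\]
give $H>0.0009$. Both cases are impossible for small $\eta$. Hence $s\le0.28$ and
$c\ge0.96$.

\subsection{The radius: $|\norm{x_0}-c|\le0.09$}

The mean loss of an inlier at $\sqrt\varrho\,d$ is
$G(\varrho)=\E|\varrho g^2-(cg+sz)^2|$. Weighting the Gaussian measure by $g^2$
turns $z/g$ into a variable $U$ with density $\frac2\pi(1+u^2)^{-2}$, and
\[
  G'(r^2)=2\,\P(|c+sU|<r)-1 .
\]
The density lies between $\frac2\pi(1-2u^2)$ and $\frac2\pi u^{-4}$, so
$\P(0<U<\frac27)>0.171$ and $\P(U<-6)<0.001$. Consequently $G'(r^2)\ge0.34$ for
$r\ge c+0.08$, and $G'(r^2)\le-0.34$ for $0<r\le c-0.08$. Take $r_1=c\pm0.08$ and
$r_2=c\pm0.09$, with the same sign. Lemma~\ref{lem:uniform}, with the triangle
inequality on the outliers, gives
\[
  f(r_2d)-f(r_1d)\ge\big(\tfrac34\cdot0.34-\tfrac14\big)|r_2^2-r_1^2|-O(\eta)>0 .
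\]
Since $f(rd)$ is convex in $r^2$, every minimizer satisfies $|r-c|\le0.09$.

\subsection{One prox-linear step}

Let $y$ be the iterate following a point $x=ru$, where $\norm u=1$ and
$\frac12\le r\le2$. From here on, $c$ and $s$ refer to $u$: we write $\xs=cu+sw$
with $w$ a unit vector orthogonal to $u$ (terms in $w$ are absent if $s=0$). Put
\[
  \rho=r-c,\qquad h=x-\xs=\rho u-sw,\qquad
  \nu=\frac\rho r\Big(\frac\rho2u-sw\Big),\qquad v=y-\xs-\nu .
\]
The shift $\nu$ is chosen so that the linearized residual of an inlier at $y$ is
\[
  2\ip{a}{x}\ip{a}{y-\xs}-\ip{a}{h}^2=\ell-q,
  \qquad \ell=2r\ip{a}{u}\ip{a}{v},\quad q=s^2\ip{a}{w}^2 .
\]
Given the component of $a$ orthogonal to $u$, the number $q$ is fixed and $\ell$
is a quadratic in $\ip{a}{u}$ without constant term. Lemma~\ref{lem:quadratic}
therefore gives $\E[\ell;\,0<\ell\le q/0.99]\le\frac38s^2/0.99$.

Move from $y-v/100$ to $y$. The term of $f_x$ belonging to an inlier increases by
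exactly $|\ell|/100$, unless $0<\ell\le q/0.99$. No term, inlying or outlying,
decreases by more than $|\ell|/100$. Apply Lemma~\ref{lem:uniform}, rescaled, to
$\ell-q$, $0.99\ell-q$ and $\ell$:
\[
  100\big(f_x(y)-f_x(y-v/100)\big)
  \ge\frac34\Big(\E|\ell|-\frac{3s^2}{4\cdot0.99}\Big)-\frac14\E|\ell|
  -O(\eta)(\norm v+s^2).
\]
The left side is at most $-L\ip{y-x}{v}$, because $-L(y-x)\in\partial f_x(y)$.
Also $\E|\ell|\ge\frac4\pi r\norm v$ by~\eqref{eqn:twopi}, and $L=2+O(\eta)$. For
small $\eta$ we conclude that
\[
  \ip{y-x}{v}+0.318\,r\norm v\le0.285\,s^2 .
\]
Finally, $\ip{y-x}{v}=\norm{y-\xs}^2-\norm\nu^2-\ip{h+\nu}{v}$, so
\begin{equation}\label{eqn:step}
  \norm{y-\xs}^2-\norm\nu^2+\big(0.318\,r-\norm{h+\nu}\big)\norm v\le0.285\,s^2 .
\end{equation}

\subsection{Iterating the bound}

Let $\delta_k=\norm{x_k-\xs}$. At $x=x_k$ we have $\delta_k^2=\rho^2+s^2$ and
$\norm\nu\le|\rho|\delta_k/r$.

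For $k=0$, the bounds on direction and radius give $\delta_0\le0.3$ and
$|\tau|\le0.104$, where $\tau=\rho/r$. Since $c=r(1-\tau)$,
\[
  \frac{\norm{h+\nu}^2}{r^2}=\tau^2\Big(1+\frac\tau2\Big)^2
  +\frac{s^2}{c^2}(1-\tau^2)^2\le0.11^2+\Big(\frac7{24}\Big)^2<0.318^2 .
\]
So~\eqref{eqn:step} gives
$\delta_1^2\le0.285\cdot0.28^2+(0.104\cdot0.3)^2<0.153^2$.

Suppose now that $\delta_k\le0.153$. Then $r\ge1-\delta_k$, and
$0.318r-\norm{h+\nu}\ge0.318r-\delta_k-\norm\nu>0$. Inserting
$\norm v\ge\delta_{k+1}-\norm\nu$ in~\eqref{eqn:step} yields
\[
  (\delta_{k+1}-\norm\nu)(\delta_{k+1}+0.318r-\delta_k)\le0.285\,s^2 .
\]
For any $K\ge0.285/(\delta_{k+1}+0.318r-\delta_k)$, it follows that
\[
  \delta_{k+1}\le\frac{|\rho|\delta_k}{r}+K(\delta_k^2-\rho^2)
  \le\Big(K+\frac1{4K(1-\delta_k)^2}\Big)\delta_k^2 .
\]
If $\delta_2>0.046$, we may take $K=1.76$ and obtain $\delta_2<0.0459$, which is
absurd. So $\delta_2\le0.046$, and $K=1.11$ gives $\delta_3\le0.003$. From then on
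$K=1$ is admissible, and $\delta_{k+1}\le1.3\,\delta_k^2$. As
$1.3\,\delta_3<2^{-8}$, we have $\delta_k\le2^{-2^k}$ for $k\ge3$. The bounds
$0.3$, $0.153$ and $0.046$ cover $k=0,1,2$. \qed

\section{A technical result}\label{app:tech}

\begin{lemma}\label{lem:quadratic}
Let $g\sim N(0,1)$ and $\ell(x)=\alpha x^2+\beta x$ with $\alpha,\beta\in\R$. For
every $q\ge0$,
\[
  \E[\ell(g);\,0<\ell(g)\le q]\le\tfrac38q .
\]
\end{lemma}

\begin{proof}
We may take $q=1$. Suppose $\alpha\ge0$. If $\ell$ is positive somewhere on a
half-line from the origin, it crosses $1$ there once, at some distance $T$, and
by convexity $\ell(x)\le|x|/T$ before that. The half-line thus contributes at
most $\phi(0)(1-e^{-T^2/2})/T$. At the maximizing $T$ we have
$e^{T^2/2}=1+T^2$, which forces $T>3/2$. The maximum is then
$\phi(0)T/(1+T^2)<\frac6{13}\phi(0)<\frac3{16}$.

Suppose $\alpha<0$. By symmetry we may assume that $\ell$ is positive exactly on
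an interval $(0,2B)$. Let $T\le B$ be the first point at which $\ell$ reaches
$\min\{1,\max\ell\}$, and let $\psi(x)=(2x-x^2)_+$. On $[0,T]$,
\[
  \ell(x)\le\frac{x(2B-x)}{T(2B-T)}\le\psi(x/T)
  \qquad\text{and}\qquad \phi(2B-x)\le\phi(2T-x).
\]
The expectation therefore equals
\[
  \int_0^T\ell(x)\big(\phi(x)+\phi(2B-x)\big)\,dx
  \le\int_0^\infty\psi(x/T)\phi(x)\,dx .
\]
The mean of $\psi$ over any interval $[0,y]$ is at most
$\max_y(y-y^2/3)=\frac34$. On the positive half-line, $\phi$ is a mixture of
uniform densities on such intervals, with total mass $\frac12$. The integral is
thus at most $\frac38$.
\end{proof}

\end{document}
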